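\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Convex Quantization Can Make an\\ Unknown Scale Matrix Unlearnable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under logconcave noise, a convex quantizer has a logconcave likelihood when the scale matrix is known up to a scalar. What can be inferred when less is known? Let the dimension be $n\ge3$, the location be free, and the scale matrix range over a convex cone. We prove that the output law of every convex quantizer can be learned, uniformly over the parameters, if and only if the condition numbers in the cone are bounded. When they are not, one quantizer defeats every estimator at every sample size. For fixed dimension, noise law and small accuracy, we also find the order of the worst-case sample complexity. It is $\log\log\kappa$ for diagonal matrices and, when $n\ge4$, $\log\min\{\kappa,r\}$ for full matrices, where $\kappa$ bounds the condition number and $r$ the number of facets per region. Finally, we give a one-parameter Gaussian model in $\R^3$ and a convex quantizer that retains a fixed fraction of the information at every parameter value, although no sample size suffices to estimate the parameter uniformly within a factor of two.
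\end{abstract}

\begin{IEEEkeywords}
Coarse data, Covariance estimation, Likelihood, Sample complexity, Vector quantization.
\end{IEEEkeywords}

\section{Introduction}

The noise levels and correlations of a multichannel detector are rarely known in advance, so they have to be handled with the same quantized data as the signal. Without quantization, a logconcave law can be learned from a number of samples that does not depend on its location or scale. In this paper, we determine when this remains true after convex quantization.

The known general results for quantized data rest on likelihood logconcavity. Pratt~\cite{Pratt} and Burridge~\cite{Burridge} established it for grouped observations, and Ekvall and Bottai~\cite{Ekvall} used it in a regression theory. Del Aguila Pla, Boquet-Pujadas and Jald\'en~\cite{Source} derived it from Pr\'ekopa's theorem~\cite{Prekopa} for all convex vector quantizers, provided that the scale matrix is known or is a multiple of the identity. They also covered diagonal matrices when each channel has its own analog-to-digital converter (ADC). Their closing remark leaves general scale matrices open.

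Learning theory has a parallel restriction. Fotakis \emph{et al.}~\cite{Fotakis} and Kalavasis \emph{et al.}~\cite{Kalavasis} estimate a Gaussian mean through any convex partition that preserves a fraction of the statistical distances, but they take the covariance to be known. Guarantees for unknown covariances exist for particular quantizers, such as the one-bit and dithered schemes in~\cite{Dirksen}.

One could hope to lift the restriction with a better parametrization or a better estimator. We show that this is impossible for general convex quantizers in three or more dimensions. With a free location, the only linear families of scale matrices that are learnable through all such quantizers are the multiples of a single matrix. After a change of coordinates, this is the scalar case of~\cite{Source}. We also quantify the cost of larger families. The cost stays bounded when the regions have boundedly many facets, as for ADCs and honeycomb detectors.

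The obstruction is geometric. A Voronoi partition of the plane is unchanged when the metric is multiplied by a scalar, but it is thoroughly rearranged when the metric is stretched. For a random codebook, stretching changes the probabilities of the regions by a constant relative amount, and leaves them of the same order. Different metrics thus give well-separated laws, while one sample says little about the metric. A single convex quantizer in a higher dimension can realize many such partitions at once.

Section~\ref{sec:cont} fixes the notation and recalls the continuous case. Section~\ref{sec:quant} states our results. Section~\ref{sec:proofs} and the Appendix prove them.

\section{Learnability for Continuous Data}\label{sec:cont}

We use the location-scale model of~\cite{Source} with the identity as observation matrix,
\begin{equation}\label{eq:model}
y=\Psi^{-1}(x+w)\in\R^n .
\end{equation}
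The noise $w$ has a known logconcave pdf $f$. The location $x\in\R^n$ is unknown, and so is the scale matrix $\Psi$, which lies in a given set $\cC$ of symmetric positive-definite matrices. We write $\cond(\Psi)$ for the ratio of its extreme eigenvalues and $\TV$ for the total variation distance.

For a set $\cP$ of probability laws and $\eps\in(0,1)$, let $N_\eps(\cP)$ be the least $N\ge1$ for which some estimator $\hat p$, based on $N$ independent samples, satisfies
\[
\Pr\nolimits_p[\TV(\hat p,p)\le\eps]\ge 2/3\quad\text{for all }p\in\cP .
\]
We set $N_\eps(\cP)=\infty$ if there is no such $N$. We call $\cP$ \emph{learnable} if $N_\eps(\cP)<\infty$ for all $\eps$. This notion does not require the parameters to be identifiable, and it puts no limit on computation. The following known fact is our point of comparison.

\begin{proposition}[Continuous Data Are Learnable at Any Scale]\label{prop:cont}
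For every $\cC$, the laws of $y$ in \eqref{eq:model} can be learned from a number of samples that depends only on $n$ and $\eps$.
\end{proposition}
\begin{proof}
These laws are logconcave, and the class of all logconcave pdfs on $\R^n$ is learnable~\cite{DKS}.
\end{proof}

Since no map increases $\TV$, an observer of $y$ can also learn the output law of any quantizer from that many samples.

\section{Learnability for Quantized Data}\label{sec:quant}

We now observe only $z=Q(y)$. Here $Q$ is a known \emph{convex quantizer}, that is, a map from $\R^n$ to a countable set whose regions $Q^{-1}(z)$ are convex. Let $\cP(Q,\cC)$ be the set of laws of $z$ for $x\in\R^n$ and $\Psi\in\cC$, and let $N_\eps(Q,\cC)=N_\eps(\cP(Q,\cC))$.

A \emph{quasiconcave model} is a family $(p_\theta)_{\theta\in\Theta}$ of laws on a countable set, where $\Theta\subseteq\R^d$ is open and convex, such that every set $\{\theta:p_\theta(z)\ge t\}$ is convex and closed in $\Theta$. Continuous logconcave likelihoods are a special case.

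\begin{theorem}[Learnability Is Equivalent to Bounded Conditioning]\label{th:main}
Let $n\ge3$, let $f$ be logconcave, and let $\cC$ be a nonempty convex cone of positive-definite matrices. The following are equivalent:
\begin{enumerate}
\item[a)] $\sup_{\Psi\in\cC}\cond(\Psi)<\infty$,
\item[b)] $\sup_Q N_\eps(Q,\cC)<\infty$ for every $\eps$, where $Q$ ranges over all convex quantizers,
\item[c)] $\cP(Q,\cC)$ is learnable for every convex quantizer $Q$.
\end{enumerate}
If they fail, there is a convex quantizer for which $\cP(Q,\cC)$ is contained in no quasiconcave model of any finite dimension.
\end{theorem}

Suppose that $\cC$ consists of the positive-definite matrices in a linear space. If it contains two non-proportional matrices $\Psi_0,\Psi_1$, then $\Psi_1-t\Psi_0$ reaches a nonzero singular matrix as $t$ grows. Hence a) holds only when $\cC$ is a single ray. In particular, a) fails for diagonal matrices and for full matrices. The last statement of the theorem then answers the question left open in~\cite{Source} negatively, even if one allows new coordinates and additional parameters.

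We say that $Q$ has \emph{at most $r$ facets per region} if each region agrees, up to a null set, with an intersection of at most $r$ halfspaces. The value $r=\infty$ imposes no restriction.

\begin{theorem}[The Cost of an Unknown Scale Matrix]\label{th:rates}
For every logconcave $f$ there is $\eps_0>0$ such that the following holds for $\eps\le\eps_0$, $16\le\kappa\le\infty$ and $2\le r\le\infty$. The constants implied by $\asymp$ depend only on $n$, $f$ and $\eps$.
\begin{enumerate}
\item[a)] If $n\ge3$ and $\cC$ consists of the diagonal matrices with $\cond(\Psi)\le\kappa$, then, over all convex quantizers,
\[
\sup\nolimits_Q N_\eps(Q,\cC)\asymp\log\log\kappa .
\]
\item[b)] If $n\ge4$ and $\cC$ consists of all matrices with $\cond(\Psi)\le\kappa$, then, over convex quantizers with at most $r$ facets per region,
\[
\sup\nolimits_Q N_\eps(Q,\cC)\asymp\log\min\{\kappa,r\}.
\]
The same holds over convex quantizers with at most $r$ regions.
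\end{enumerate}
The upper bounds hold for every $n$ and $\eps$. The lower bounds are attained by nearest-codeword quantizers.
\end{theorem}

Thus, with an unrestricted scale matrix and $n\ge4$, the worst $b$-bit convex quantizer needs on the order of $b$ samples. For independent ADCs we have $r=2n$, so the sample size is bounded independently of their thresholds and resolution.

The hard quantizers need not lose much information. Let $QG$ denote the law of $Q(y)$ when $y\sim G$, and put
\[
G_\sigma=\mathcal N\bigl(0,\diag(\sigma^2,\sigma^2,1)\bigr),\qquad\sigma>0 .
\]

\begin{theorem}[Preserved Information Need Not Be Recoverable]\label{th:info}
There are a convex quantizer $Q$ on $\R^3$ and a constant $\alpha>0$ such that
\begin{enumerate}
\item[a)] for all $\sigma>0$ and all nondegenerate Gaussians $G$ on $\R^3$,
\[
\TV(QG_\sigma,QG)\ge\alpha\,\TV(G_\sigma,G),
\]
\item[b)] for every $N$ and every estimator $\hat\sigma$ based on $N$ samples of $QG_\sigma$, there is a $\sigma$ with $\Pr[\sigma/2\le\hat\sigma\le2\sigma]<2/3$.
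\end{enumerate}
\end{theorem}

Property a) is the information-preservation hypothesis of~\cite{Fotakis,Kalavasis}, with the covariance allowed to vary. So, for unknown covariances, no sample bound can depend only on the dimension, the accuracy and $\alpha$.

\begin{remark}[Fisher Information]
Along a smooth curve of Gaussians through $G_\sigma$, with output laws $p$, Cauchy--Schwarz and a) give $\sum_z\dot p(z)^2/p(z)\ge\|\dot p\|_1^2\ge\alpha^2\|\dot G\|_1^2$. Gaussian scores are quadratic polynomials, on which the $L^1$ and $L^2$ norms are equivalent. Hence $Q$ retains a fixed fraction of the Fisher information matrix at every $G_\sigma$, and the Cram\'er--Rao bound does not detect the obstruction.
\end{remark}

\begin{remark}[Scope]
Our lower bounds concern guarantees that are uniform over the parameters, and they do not contradict consistency at each fixed parameter. We do not determine the dependence on $n$ or $\eps$. We leave open $n=2$ in Theorem~\ref{th:main} and $n=3$ in Theorem~\ref{th:rates}.b.
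\end{remark}

\section{Mathematical Study of Learnability}\label{sec:proofs}

We first construct the hard quantizers, then derive the upper bounds, and finally combine the two.

Let $\xi$ have a logconcave pdf $g$ on $\R^2$. Fix a codebook $a_1,\dots,a_M\in\R^2$ and a positive-definite $2\times2$ matrix $T$. Let $p_T$ be the law of the index $i$ that minimizes
\[
\|\xi-a_i\|_T^2=(\xi-a_i)^\top T(\xi-a_i).
\]
Throughout, ties go to the smallest index, which keeps the regions convex. The law $p_T$ is unchanged when $T$ is multiplied by a positive scalar. We write $\chi(T,T')\ge1$ for the ratio of the two eigenvalues of $T'^{-1}T$.

The first bound below uses Stone's cone argument~\cite{Stone}; see~\cite{DGLW} for much finer results on a single metric.

\begin{lemma}[Random Regions Have Comparable Probabilities]\label{lem:moments}
If the codewords are drawn independently from $g$, then, for all $T$, $T'$ and $i$,
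\[
\E\,p_T(i)^2\le\frac{72}{M^2},\qquad \Var\TV(p_T,p_{T'})\le\frac{576}{M}.
\]
\end{lemma}
\begin{proof}
In the geometry of $T$, split the plane into six sectors of angle $\pi/3$ at $a_i$. Suppose that $\xi$ and another codeword $a_j$ lie in the same sector, with $0<\|a_j-a_i\|_T<\|\xi-a_i\|_T$. The law of cosines gives $\|\xi-a_j\|_T<\|\xi-a_i\|_T$. So, within each sector, region $i$ extends no farther than the nearest other codeword in that sector.

The $g$-mass of this part of the sector exceeds $s$ with probability at most $(1-s)^{M-1}$, so its second moment is at most $2/M^2$. The triangle inequality in $L^2$ gives the first bound.

Now redraw $a_i$. A point changes its label only if it belongs to region $i$ before or after. Hence $\TV(p_T,p_{T'})$ changes by at most a sum of four region probabilities. The Efron--Stein inequality bounds the variance by $\frac12M\cdot16\cdot72/M^2$.
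\end{proof}

\begin{lemma}[Stretching the Metric Changes the Law]\label{lem:codebook}
There are $L>1$ and $C,\eps_0>0$, depending only on $g$, with the following property. Let $T_1,\dots,T_H$ satisfy $\chi(T_h,T_{h'})\ge L$ for $h\ne h'$, and let
\[
M\ge C\bigl(H^2+\max\nolimits_h\cond(T_h)^{1/2}\bigr).
\]
Then some codebook of $M$ distinct points satisfies
\begin{align}
\TV(p_{T_h},p_{T_{h'}})&>4\eps_0\quad\text{for }h\ne h',\label{eq:sep}\\
\frac1H\sum_{h}M\sum_i p_{T_h}(i)^2&\le288.\label{eq:flat}
\end{align}
\end{lemma}
\begin{proof}
A logconcave pdf satisfies $g\le\beta_1$ everywhere and $g\ge\beta_0>0$ on some disc $D$. Put $A=2\beta_1/\beta_0$ and $L=31^4A^2$. Draw the codewords independently from $g$. Fix two of the matrices, $T$ and $T'$, and normalize both to determinant one.

With probability bounded below, $a_1$ lies in the disc concentric with $D$ and of half its radius. Condition on such an $a_1$. Let $B$ be the $T$-ball around $a_1$ of area $4A/M$, and $B'$ the $T'$-ball around $a_1$ of area $1/M$. Both lie in $D$ when $C$ is large.

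In area-preserving coordinates where $B'$ is a disc, $B$ is an ellipse with minor semiaxis $(4A/\pi M)^{1/2}\chi(T,T')^{-1/4}$. Therefore
\[
\operatorname{area}(B\cap B')\le\frac{8\sqrt A}{\pi M}L^{-1/4}\le\frac1{12M}.
\]
Each of the six $T'$-sectors of $B'$ thus keeps an area of at least $1/(12M)$ after $B$ is removed.

Consider the event that each of these six trimmed sectors contains exactly one further codeword, while the remaining $M-7$ codewords avoid $B\cup B'$. Its probability is at least
\[
(M-6)^6\Bigl(\frac{\beta_0}{12M}\Bigr)^6\Bigl(1-\frac{\beta_1(4A+1)}{M}\Bigr)^M,
\]
which is bounded below for $M\ge C$. On this event, the $T$-region of $a_1$ contains the $T$-ball of area $A/M$, so $p_T(1)\ge2\beta_1/M$. By the sector argument, its $T'$-region lies in $B'$, so $p_{T'}(1)\le\beta_1/M$. By symmetry among the codewords,
\[
\E\TV(p_T,p_{T'})=\tfrac M2\,\E|p_T(1)-p_{T'}(1)|\ge8\eps_0
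\]
for some $\eps_0>0$ depending only on $g$.

By Lemma~\ref{lem:moments} and Chebyshev's inequality, \eqref{eq:sep} fails with probability at most $36H^2/(\eps_0^2M)$. This is at most $1/2$ for large $C$. By Markov's inequality, \eqref{eq:flat} fails with probability at most $1/4$. Hence some codebook satisfies both.
\end{proof}

We next realize all these partitions with one quantizer. The device is a variant of the lifting of Voronoi diagrams~\cite{ES}.

\begin{lemma}[One Quantizer Realizes Many Metrics]\label{lem:lift}
Let $a_1,\dots,a_M$ be distinct, and let $E_1,\dots,E_m$ be symmetric $2\times2$ matrices. For $\eta>0$, let $Q_\eta$ be the Euclidean nearest-codeword quantizer on $\R^{2+m}$ with codewords
\[
c_i=\bigl(a_i,\,-\tfrac\eta2a_i^\top E_1a_i,\dots,-\tfrac\eta2a_i^\top E_ma_i\bigr).
\]
Let $T=I+\sum_l\tau_lE_l$ be positive definite, and let $\zeta$ be any random vector in $\R^m$, possibly dependent on $\xi$. Then the law of $Q_\eta(T\xi,\tau/\eta+\zeta)$ tends to $p_T$ as $\eta\to0$.
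\end{lemma}
\begin{proof}
For $v=(T\xi,\tau/\eta+\zeta)$, the quantity $\|v-c_i\|^2-\|v\|^2$ tends to
\[
-2a_i^\top T\xi+a_i^\top Ta_i=\|\xi-a_i\|_T^2-\|\xi\|_T^2 .
\]
The limit has a unique minimizer $i$ almost surely. So, almost surely, the output equals that minimizer for all small $\eta$.
\end{proof}

\begin{lemma}[Nearly Flat Laws Are Hard to Identify]\label{lem:fano}
Let $p_1,\dots,p_H$ and $q$ be laws on a countable set with $\frac1H\sum_h\sum_zp_h(z)^2/q(z)\le K$. Let $\TV(\tilde p_h,p_h)\le1/(6H)$. If some rule recovers each $h$ with probability at least $2/3$ from $N\ge1$ samples of $\tilde p_h$, then $N\ge\log H/(2\log 2K)$.
\end{lemma}
\begin{proof}
Since $K\ge1$, we may assume that $N\le H$. The same rule then succeeds with probability at least $1/2$ on samples of $p_h$. By Jensen's inequality, the average Kullback--Leibler divergence from $p_h$ to $q$ is at most $\log K$. Thus the samples carry at most $N\log K$ nats about a uniformly drawn $h$. Fano's inequality gives $\frac12\log H\le N\log K+\log2$.
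\end{proof}

Put $\delta_H=\min\{\eps_0,1/(6H)\}$. Suppose that, after relabeling the outputs, $\cP(Q,\cC)$ contains laws within $\delta_H$ of the $H$ laws in Lemma~\ref{lem:codebook}. By \eqref{eq:sep}, an $\eps_0$-accurate estimate then identifies $h$. Lemma~\ref{lem:fano}, with $q$ uniform and $K=288$, gives
\begin{equation}\label{eq:lower}
N_{\eps_0}(Q,\cC)\ge\tfrac1{13}\log H .
\end{equation}

For the upper bounds we need two published results.

\begin{theorem}[Scalar Scales {\cite[main theorem, part b]{Source}}]\label{th:source}
If $f$ is logconcave, $Q$ is convex and $\Psi=\psi I$, then $\Pr[Q(y)=z]$ is jointly logconcave in $(x,\psi)\in\R^n\times(0,\infty)$ for every $z$.
\end{theorem}

\begin{theorem}[Minimum Distance Estimation {\cite{Yatracos,DL}}]\label{th:select}
Let $\cP$ be a set of laws on a countable set, and let the sets $\{z:p(z)>p'(z)\}$, with $p,p'\in\cP$, form a class of Vapnik--Chervonenkis dimension $V$. From $O((V+1)/\eps^2)$ samples of any law $p^*$, one can find $\hat p$ such that, with probability at least $0.9$,
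\[
\TV(\hat p,p^*)\le3\inf_{p\in\cP}\TV(p,p^*)+\eps/2 .
\]
\end{theorem}

For finite $\cP$ we have $V\le2\log_2|\cP|$, so it suffices to produce short lists of candidates. The next lemma does this even when the parameter set is unbounded. It combines the use of Helly's theorem in sampled convex programs~\cite{CC} with compression~\cite{Ashtiani} and pairwise testing~\cite{Birge} from density estimation.

\begin{lemma}[Quasiconcave Models Admit Short Lists]\label{lem:list}
For every $d$ and $\gamma\in(0,1/10)$ there are $k$ and $J$ with the following property. In any quasiconcave model of dimension $d$, one can map $k$ samples of $p^*=p_{\theta^*}$ to a list of at most $J$ laws that, with probability at least $0.9$, contains one within $6\gamma$ of $p^*$.
\end{lemma}
\begin{proof}
The function $W(\theta)=\|\theta\|^2+1/\operatorname{dist}(\theta,\R^d\setminus\Theta)$ is strictly convex on $\Theta$ and has compact sublevel sets. (The second term is zero if $\Theta=\R^d$.)

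Assign to each output $z$ a convex set $C(z)$ that is closed in $\Theta$. For $S\subseteq\{1,\dots,k\}$, let $\theta_S$ minimize $W$ over $\bigcap_{i\in S}C(z_i)$, whenever this set is nonempty. The convex sets $C(z_i)$, $i\in S$, and $\{W<W(\theta_S)\}$ have no common point. By Helly's theorem, neither has some subfamily of at most $d+1$ of them, and this subfamily must include the last set. Hence
\begin{equation}\label{eq:helly}
\theta_S=\theta_I\quad\text{for some }I\subseteq S\text{ with }|I|\le d .
\end{equation}
The point $\theta_I$ depends only on the samples indexed by $I$. Take $k$ large in terms of $d$ and $\gamma$. Hoeffding's inequality and a union bound show that, with probability at least $0.95$, every such point with $|I|\le d$ satisfies
\begin{equation}\label{eq:gen}
\Bigl|\tfrac1k\#\{i:\theta_I\in C(z_i)\}-p^*\{z:\theta_I\in C(z)\}\Bigr|\le\gamma .
\end{equation}
We use this for two assignments.

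First, let $C(z)=\{\theta:p_\theta(z)\ge p^*(z)/\gamma\}$. Every $\theta$ has $p^*\{z:\theta\in C(z)\}\le\gamma$. By \eqref{eq:helly} and \eqref{eq:gen}, no $\theta$ lies in more than $2\gamma k$ of the $C(z_i)$.

Call $\tilde\theta$ \emph{unbeaten} if no $\theta$ has $p_\theta(z_i)\ge p_{\tilde\theta}(z_i)/\gamma$ for more than $2\gamma k$ indices. We have shown that $\theta^*$ is unbeaten. The procedure picks any unbeaten $\tilde\theta$, and returns an empty list if there is none. Comparing $\tilde\theta$ and $\theta^*$ in both directions, we see that
\[
S=\{i:\gamma<p_{\tilde\theta}(z_i)/p^*(z_i)<1/\gamma\}
\]
has at least $(1-4\gamma)k$ elements.

Second, round each nonzero $p^*(z)$ down to an integer power $\ell(z)$ of $1-\gamma$, and let $C(z)=\{\theta:p_\theta(z)\ge\ell(z)\}$. These sets contain $\theta^*$, so $\theta_S=\theta_I$ exists. By \eqref{eq:gen}, we have $p_{\theta_I}\ge(1-\gamma)p^*$ on a set of $p^*$-mass at least $1-5\gamma$. Therefore $\TV(p_{\theta_I},p^*)\le6\gamma$.

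Finally, $\theta_I$ is determined by the samples, the set $I\subseteq S$ and the levels $\ell(z_i)$, $i\in I$. Each level is a power of $1-\gamma$ between $\gamma(1-\gamma)p_{\tilde\theta}(z_i)$ and $p_{\tilde\theta}(z_i)/\gamma$. The procedure lists the minimizers for all choices of $I$ and of such levels. Their number is bounded in terms of $d$ and $\gamma$.
\end{proof}

In the next two lemmas, implied constants depend only on $n$, $f$ and $\eps$.

\begin{lemma}[Bounded Conditioning Suffices]\label{lem:kappa}
If $\cond(\Psi)\le\kappa$ on $\cC$, with $\kappa\ge16$, then $N_\eps(Q,\cC)=O(\log\kappa)$ for every convex $Q$. If the matrices in $\cC$ are also diagonal, then $N_\eps(Q,\cC)=O(\log\log\kappa)$.
\end{lemma}
\begin{proof}
Take $k$ and $J$ from Lemma~\ref{lem:list} for $d=n+1$ and $\gamma=\eps/100$. Invertible affine maps act continuously on $L^1(\R^n)$. So there is $\eta>0$ such that the laws of $Aw$ and $w$ are within $\omega=\min\{\gamma,1/(10k)\}$ whenever $\|A-I\|\le\eta$.

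Normalize the matrices of $\cC$ so that $I\preceq\Psi\preceq\kappa I$. An $\eta$-net in operator norm gives $\kappa^{O(1)}$ positive-definite matrices $\Psi_j$ such that each $\Psi$ has $\|\Psi_j\Psi^{-1}-I\|\le\eta$ for some $j$. In the diagonal case, rounding the entries up to powers of $1+\eta$ achieves this with $O((\log\kappa)^n)$ matrices.

Every law in $\cP(Q,\cC)$ is therefore within $\omega$ of a law with scale matrix $\psi\Psi_j$, for some $j$, some $\psi>0$ and some location. For each $j$, these laws form a quasiconcave model in $(x,\psi)$. This follows from continuity and from Theorem~\ref{th:source}, applied to the convex quantizer $Q\circ\Psi_j^{-1}$.

Apply Lemma~\ref{lem:list} to each of these models, with the same $k$ samples. With probability at least $0.9-k\omega\ge0.8$, one list contains a law within $7\gamma$ of the truth. Now apply Theorem~\ref{th:select} to the union of the lists, with fresh samples. The error is at most $21\gamma+\eps/2\le\eps$ with probability at least $0.7$.
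\end{proof}

\begin{lemma}[Few Facets Suffice]\label{lem:facets}
If $Q$ has at most $r\ge2$ facets per region, then $N_\eps(Q,\cC)=O(\log r)$ for every $\cC$.
\end{lemma}
\begin{proof}
Write $y=\mu+Bw$ and $\theta=(\mu,B)$, with $B$ invertible. Replace $f$ by a finite mixture of uniform laws on cubes that is within $\eps/6$ of it in $\TV$. This moves each output law by at most $\eps/6$. Call the new output laws $p_\theta$. By Theorem~\ref{th:select}, it suffices to show that $V=O(\log r)$ for this family.

We count sign patterns, as in~\cite{GJ}. By Warren's bound in the form given there, $s$ polynomials of degree at most $D$ in $d$ variables realize at most $(C_d\,sD)^d$ patterns in $\{-,0,+\}^s$.

Fix a region and a cube. Up to a null set, the points $w$ of the cube that are mapped into the region form a polytope. It is defined by at most $r+2n$ inequalities whose coefficients are affine in $\theta$. Each choice of $n$ bounding hyperplanes gives a candidate vertex, which is a rational function of $\theta$ of bounded degree.

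The signs of $r^{O(1)}$ polynomials of bounded degree determine which candidates exist, the position of each relative to each hyperplane, and the orientation of any $n+1$ of them. They therefore determine the face lattice, a triangulation, and the orientations of its simplices. On each sign class, the volume of the polytope is thus one rational function of degree $r^{O(1)}$.

Now fix $V$ outputs. The pairs $(\theta,\theta')$ split into $(Vr)^{O(1)}$ classes, on each of which the $V$ differences $p_\theta(z)-p_{\theta'}(z)$ are rational functions of degree $r^{O(1)}$. Within a class, they realize $(Vr)^{O(1)}$ sign patterns. If the outputs are shattered, then $2^V\le(Vr)^{O(1)}$, so $V=O(\log r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:kappa} shows that a) implies b), and b) clearly implies c). Suppose that a) fails. Normalizing by the trace and passing to a limit, we find a nonzero singular matrix $\Psi_\infty\succeq0$ in the closure of $\cC$. Let $\Psi_0$ lie in the relative interior of $\cC$. Since $\cC$ is a convex cone,
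\[
\Psi(\sigma)=\sigma^{-1}\bigl(\Psi_0+(\sigma-1)\Psi_\infty\bigr)\in\cC\quad\text{for }\sigma\ge1 .
\]
Diagonalize simultaneously, so that $\Psi_0=P^\top P$ and $\Psi_\infty=P^\top\diag(d_1,\dots,d_n)P$. After reordering and rescaling $\Psi_\infty$, we have $d_1=0$ and $d_2=1$. For $\Psi=\Psi(\sigma)$, model \eqref{eq:model} becomes
\[
Py=\diag(\sigma,1,e_3,\dots,e_n)\,(P^{-\top}x+P^{-\top}w),
\]
with positive numbers $e_j$ that depend on $\sigma$.

Let $\xi$ consist of the first two coordinates of $P^{-\top}w$. Its pdf is logconcave~\cite{Prekopa}. For any $\eta>0$, we can choose $x$ so that the first three coordinates of $Py$ are
\[
\bigl(\diag(\sigma,1)\xi,\;(\sigma-1)/\eta+\zeta\bigr),
\]
where $\zeta$ does not depend on $\eta$. This is the input in Lemma~\ref{lem:lift}, with $m=1$ and $E_1=\diag(1,0)$.

We build $Q$ slab by slab, starting from $t_0=0$. For $H=1,2,\dots$, apply Lemma~\ref{lem:codebook} to $T_h=\diag(L^h,1)$, $1\le h\le H$, and consider the $H$ parameter values above with $\sigma=L^h$. Choose $\eta$ so small that, for each of them, the output law of $Q_\eta$ is within $\delta_H/3$ of $p_{T_h}$, and $(Py)_3\le t_{H-1}$ has probability at most $\delta_H/3$. Then choose $t_H>t_{H-1}+1$ so that $(Py)_3>t_H$ also has probability at most $\delta_H/3$.

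On the slab $t_{H-1}<(Py)_3\le t_H$, let $Q$ report $H$ together with the output of this $Q_\eta$ on the first three coordinates of $Py$. The halfspace $(Py)_3\le0$ is one more region. All regions are convex, and \eqref{eq:lower} holds for every $H$. Thus $N_{\eps_0}(Q,\cC)=\infty$, and c) fails.

By Lemma~\ref{lem:list} and Theorem~\ref{th:select}, every quasiconcave model is learnable. Hence none contains this $\cP(Q,\cC)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rates}]
The upper bounds are Lemmas~\ref{lem:kappa} and~\ref{lem:facets}. They cover convex quantizers with at most $r$ regions. Indeed, separate each pair of full-dimensional regions by a hyperplane. This encloses them in polyhedra with fewer than $r$ facets and disjoint interiors. Since these regions cover $\R^n$ up to a null set, each agrees with its polyhedron up to a null set.

For the lower bounds, let $\xi=(w_1,w_2)$, and let $\Psi^{-1}$ be block diagonal with blocks $T_h$ and $I$. We apply Lemmas~\ref{lem:codebook} and~\ref{lem:lift}, padding the codewords with zeros, and then \eqref{eq:lower}. Since $N_\eps\ge1$, we may assume that $\kappa$, and in b) also $r$, is large.

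For a), take $T_h=\diag(L^h,1)$, $m=1$ and $H=\lfloor\log\kappa/\log L\rfloor$.

For b), take $T_h=U_h^\top U_h$, where $U_h=\left(\begin{smallmatrix}1&Lh\\0&1\end{smallmatrix}\right)$. The matrices $T_h-I$ have a zero upper-left entry, so $m=2$ suffices. For $h\ne h'$,
\[
\chi(T_h,T_{h'})=\cond(U_{h-h'}^\top U_{h-h'})\ge L^4\ge L .
\]
Moreover, $\cond(\Psi)=\cond(T_h)\le(2+L^2H^2)^2$, so $M=O(H^2)$ codewords suffice. For a small constant $c$, the choice $H=\lfloor c\min\{\kappa,r\}^{1/4}\rfloor$ gives $\cond(\Psi)\le\kappa$ and $M\le r$.
\end{proof}

\appendix[An Information-Preserving Quantizer]

Here we prove Theorem~\ref{th:info}. Write $\sigma=e^u$ and $y=(e^uw_1,e^uw_2,w_3)$, where the $w_j$ are independent with standard normal pdf $\phi$ and distribution function $\Phi$. Let
\[
\Omega=\{0<y_2<y_1,\ 0<y_3\le1\},\qquad\xi=(y_2/y_1,\,y_3).
\]
Given codewords $a_i=(a_{i1},a_{i2})\in[0,1]^2$, assign to $y\in\Omega$ the index that minimizes
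\begin{equation}\label{eq:affine}
a_{i1}^2y_1-2a_{i1}y_2-2a_{i2}y_3+a_{i2}^2 .
\end{equation}
These functions are affine in $y$, so the regions are convex. The chosen codeword is the one nearest to $\xi$ in the metric $\diag(y_1,1)$. The metric now depends on the noise, and no location parameter is needed.

Let $P_u(i)$ be the probability that $y$ lies in $\Omega$ and receives the index $i$.

\begin{lemma}[Every Change of Scale Is Visible]\label{lem:orbit}
There is $c>0$ with the following property. For every compact interval $U$ and all $u_1,\dots,u_H\in U$, some codebook, of some size $M$, satisfies $\frac1H\sum_hM\|P_{u_h}\|_2^2\le288$ and
\begin{equation}\label{eq:orbit}
\|P_u-P_{u'}\|_1\ge c\min\{1,|u-u'|\}\quad\text{for }u,u'\in U .
\end{equation}
\end{lemma}
\begin{proof}
On $\Omega$, the pair $(\xi,w_1)$ has the density
\[
q(\xi,\rho)=\rho\phi(\rho)\phi(\rho\xi_1)\phi(\xi_2)\le\rho\phi(\rho),
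\]
which does not depend on $u$. Draw the codewords independently and uniformly from the unit square. Let $v_i(s)$ be the area of region $i$ within the square for the metric $\diag(s,1)$. Then
\begin{equation}\label{eq:mix}
P_u(i)\le\int_0^\infty\rho\phi(\rho)\,v_i(\rho e^u)\,d\rho .
\end{equation}
Lemma~\ref{lem:moments} and Minkowski's inequality give $\E P_u(i)^2\le72/M^2$. Hence the first claim holds with probability at least $3/4$. The redrawing argument of that lemma also gives $\Var\|P_u-P_{u'}\|_1=O(1/M)$.

\emph{The limit $M\to\infty$.} Let $\Pi$ be a Poisson process of unit intensity in the plane. Let $V(s)$ be the area of the region of the origin in $\Pi\cup\{0\}$ for the metric $\diag(s,1)$, so that $\E V(s)=1$. Define
\[
X_\xi(u)=\int_0^\infty q(\xi,\rho)V(\rho e^u)\,d\rho .
\]
Given $a_1=\xi$ in the open square, the points $\sqrt M(a_i-\xi)$, $i\ge2$, converge to $\Pi$ in total variation on every bounded window. For $\rho$ in a compact subinterval of $(0,\infty)$, one bounded window contains and determines all the corresponding regions of the origin, with probability close to one. By \eqref{eq:mix}, the remaining $\rho$ contribute arbitrarily little in mean.

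Thus $(MP_u(1),MP_{u'}(1))$ converges in law to $(X_\xi(u),X_\xi(u'))$ with $\xi$ uniform. The second-moment bound gives uniform integrability.

Now $X_\xi(u)=F_\xi(A_u\Pi)$ for a functional $F_\xi$, where $A_u=\diag(e^{u/4},e^{-u/4})$. Since $A_u$ preserves area, $X_\xi$ is stationary in $u$. Symmetry among the codewords and the variance bound show that $\|P_u-P_{u'}\|_1$ tends in probability to $D(u'-u)$, where
\[
D(t)=\int_{[0,1]^2}\E|X_\xi(t)-X_\xi(0)|\,d\xi .
\]

\emph{A lower bound on $D$.} For each bounded window $B$, the area of $B\cap A_t^{-1}B$ tends to zero as $t\to\infty$. Approximating $F_\xi$ in $L^1$ by bounded functions of $\Pi\cap B$, we obtain
\[
\lim_{t\to\infty}D(t)=\int_{[0,1]^2}\E|F_\xi(\Pi)-F_\xi(\Pi')|\,d\xi,
\]
where $\Pi'$ is an independent copy of $\Pi$.

This limit is positive, because $F_\xi(\Pi)$ is not almost surely constant. To see this, add to $\Pi$ an independent uniform point of the unit disc. The new law is absolutely continuous with respect to the old one, and $F_\xi$ strictly decreases when the new point is close enough to the origin.

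Hence $D(t)\ge D_0>0$ for all $t$ beyond some $t_1\ge1$. By stationarity, $D$ is even and subadditive. So $D(t)\ge D_0/\lceil t_1/t\rceil$ for $t>0$, and $D(t)\ge4c\min\{1,|t|\}$ for a universal $c>0$.

\emph{Uniformity.} Differentiating the Gaussian pdf shows that $\|\partial_uP_u\|_1$ and $\|\partial_u^2P_u\|_1$ are at most a universal $C_0$, for every codebook. The convergence in probability is therefore uniform for $(u,u')$ in compact sets.

Put $t_0=\min\{1,c/C_0\}$. With probability tending to one, the error is at most $ct_0$ for all $u,u'$ within distance one of $U$. Then \eqref{eq:orbit} holds there with constant $3c$ whenever $|u-u'|\ge t_0$. Taylor's formula with step $t_0$ gives $\|\partial_uP_u\|_1\ge3c-C_0t_0/2\ge2c$ on $U$. For $|t|<t_0$, it then gives $\|P_{u+t}-P_u\|_1\ge2c|t|-C_0t^2/2\ge c|t|$. For large $M$, some codebook therefore satisfies both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:info}]
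Put $\tau_j=j|j|$ for $j\in\mathbb Z$. Apply Lemma~\ref{lem:orbit} to each $U_j=[\tau_j,\tau_{j+1}]$. For $j\ge2$, use the points
\begin{equation}\label{eq:points}
u_h=\tau_j+j/2+2h,\qquad1\le h\le H=\lfloor j/2\rfloor,
\end{equation}
and for other $j$ use any single point. The quantizer $Q$ reports
\begin{itemize}
\item which of $y_1$, $y_2$, $y_1+y_2$, $y_1-y_2$, $y_3$, $y_3-1$ are positive,
\item if $y_1>0$, the slab $j$ with $\tau_j<\log y_1\le\tau_{j+1}$,
\item if $y\in\Omega$, the minimizer of \eqref{eq:affine} in codebook $j$.
\end{itemize}
The set $\Omega$ is one of the sign patterns, so all regions are convex.

We first show that, for some $c'>0$ and all $u<u'$,
\begin{equation}\label{eq:glued}
\TV(QG_{e^u},QG_{e^{u'}})\ge c'\min\{1,u'-u\}.
\end{equation}
Choose $R$ so large that
\[
\E\bigl[(1+|w_1^2+w_2^2-2|)\,\mathbf 1\{|\log|w_1||\ge R\}\bigr]\le c/4 .
\]
Suppose that $[u,u']$ comes within $R$ of some $\tau_j$. Under $G_{e^v}$, the reported event $\{y_1>e^{\tau_j}\}$ has probability $\Phi(-e^{\tau_j-v})$. This increases with $v$, and its derivative is bounded below for $|v-\tau_j|\le R+1$. So \eqref{eq:glued} holds.

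Otherwise, $[u-R,u'+R]$ lies in one $U_j$. The outputs with $y\in\Omega$ and slab $j$ have probabilities $P_v-\Delta_v$, where $P_v$ uses codebook $j$ and $\Delta_v$ is the contribution of the other slabs to $P_v$. The score in $v$ is $w_1^2+w_2^2-2$. By the choice of $R$, both $\|\Delta_v\|_1$ and $\|\partial_v\Delta_v\|_1$ are at most $c/4$ on $[u,u']$. Hence $\|\Delta_u-\Delta_{u'}\|_1\le\frac c2\min\{1,u'-u\}$, and \eqref{eq:orbit} gives \eqref{eq:glued}.

For a), let $\delta=\TV(QG_\sigma,QG)$. We must show that $\TV(G_\sigma,G)=O(\delta)$ with a universal constant, and we may assume that $\delta$ is small. Let $s_1,s_2,s_3$ be the standard deviations of the coordinates under $G$.

The first five signs are fair under $G_\sigma$. So, under $G$, each of these five linear forms has a mean-to-deviation ratio of $O(\delta)$. The sixth sign then gives $s_3=1+O(\delta)$.

Two such forms with correlation $\varrho$ are both positive with probability $\frac14+\frac1{2\pi}\arcsin\varrho+O(\delta)$. Under $G_\sigma$, this probability is $\frac14$ for each pair of coordinates and for the pair $(y_1+y_2,y_1-y_2)$. These four correlations are thus $O(\delta)$ under $G$. The last one has absolute value at least $|s_1^2-s_2^2|/(s_1^2+s_2^2)$, so $s_2/s_1=1+O(\delta)$.

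After dividing the first two coordinates by $s_1$, the law $G$ therefore has mean $O(\delta)$ and covariance $I+O(\delta)$. Hence $\TV(G,G_{s_1})=O(\delta)$, and so $\TV(QG_{s_1},QG_\sigma)=O(\delta)$. By \eqref{eq:glued}, $|\log(s_1/\sigma)|=O(\delta)$, which gives $\TV(G_{s_1},G_\sigma)=O(\delta)$. The triangle inequality proves a).

For b), consider the points \eqref{eq:points} for large $j$. They lie at least $j/2$ from both ends of $U_j$. So a slab other than $j$ is reported with probability at most $e^{-j/2}\le1/(6H)$. Let $p_h$ be the output law at $u_h$ when the label $j$ and codebook $j$ are used for all $y_1>0$. Then $\TV(p_h,QG_{e^{u_h}})\le1/(6H)$.

Let $q$ spread mass $1/2$ uniformly over the $M$ outputs in $\Omega$, and mass $1/2$ uniformly over the fewer than $64$ other sign patterns. By Lemma~\ref{lem:orbit}, Lemma~\ref{lem:fano} applies with $K=2\cdot288+128$. An estimate of $\sigma$ within a factor of two identifies $h$, because $2\log2<2$. Any estimator that achieves this with probability $2/3$ for all $\sigma$ must therefore use $N\ge\log\lfloor j/2\rfloor/(2\log2K)$ samples for every large $j$, which is impossible.
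\end{proof}

\end{document}
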